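\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Bandit optimization in relative precision over symmetric convex models with unknown variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of selecting, among $K$ random variables, one whose expectation is maximal up to a relative error $\tau$, with probability $1-\lambda$. The maximal expectation is nonzero, and the vector of expectations lies in a known closed convex set with a centre of symmetry. The variables are bounded with known ranges, or Gaussian. Their variances are unknown and have no structure. We give an algorithm of mean cost $O((1+H)(\log(2K/\lambda)+\log\log(3+H)))$, where $H$ is the supremum of certain leverage-weighted sums of single-variable Monte-Carlo costs. For a linear model of dimension $n$, $H$ is the total cost of the most expensive $n$ linearly independent variables. There is no further dependence on the conditioning of the model or on the spread of the means and variances. For every model, a cost of order $H\log(1/\lambda)$ is needed on some Gaussian problem built from a translated subfamily, up to a constant factor in the tolerances. For some linear Gaussian models, a cost of order $H\log(K/\lambda)$ is needed, even in dimension four.
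\end{abstract}

\section{Introduction}

Let $Z(\xi)$, $\xi\in\Xi$, be a family of $K$ random variables, or arms, with means $\mu(\xi)$ and variances $\sigma^2(\xi)$. The problem addressed here is
\begin{equation}\label{eq:problem}
\mu^\star=\max_{\xi\in\Xi}\mu(\xi).
\end{equation}
The arms are observed through independent samples, and a sample of $Z(\xi)$ has a known price $t(\xi)\ge1$. An algorithm that draws $m(\xi)$ samples of each $Z(\xi)$ has cost $\M=\sum_\xi t(\xi)m(\xi)$. Given $\tau,\lambda\in(0,1)$, we call it $(\tau,\lambda)$-PAC in relative precision if, whenever $\mu^\star\neq0$, it stops almost surely and returns $\hat\xi$ with
\begin{equation}\label{eq:pac}
\Pb\big(\mu^\star-\mu(\hat\xi)\le\tau|\mu^\star|\big)\ge1-\lambda .
\end{equation}

Billaud-Friess, Macherey, Nouy and Prieur \cite{BMNP} obtained \eqref{eq:pac} with an adaptive algorithm that needs neither the size of $\mu^\star$ nor the variances. It extends the stopping rules known for a single variable \cite{DKLR,Mnih}, and it supplies the selection step of a weak greedy method \cite{BMNP2}. They left the complexity analysis of adaptive sampling in relative precision open. The natural unit for such an analysis is the cost of one arm taken alone. If $Z(\xi)$ has range $r(\xi)$, put $s=\sigma$ and
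\begin{equation}\label{eq:gc}
g(\xi)=\max\big(\mu^\star-\mu(\xi),\,\tau|\mu^\star|\big),\qquad
c(\xi)=t(\xi)\Big(1+\frac{s^2(\xi)}{g^2(\xi)}+\frac{r(\xi)}{g(\xi)}\Big).
\end{equation}
The tolerance $g(\xi)$ is the accuracy required on $\mu(\xi)$. The quantity $c(\xi)$ is the cost of reaching it with an empirical Bernstein interval at constant confidence.

An algorithm that treats the arms separately pays for each of them. In the applications that motivate \cite{BMNP}, $\xi$ is the composition of a treatment or the input of a computer experiment, and $K$ can far exceed the number of affordable samples. A model for $\xi\mapsto\mu(\xi)$ is then often available, such as a space of polynomials or a smoothness class. A model for the variances seldom is. Since most arms will never be sampled, their variances and tolerances cannot be measured beforehand.

We show that a model for the means is enough. For any closed convex model with a centre of symmetry, for bounded or Gaussian arms, and for $\mu^\star\ne0$, our algorithm satisfies \eqref{eq:pac} and
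\begin{equation}\label{eq:main}
\E[\M]\le C\,(1+H)\big(\log(2K/\lambda)+\log\log(3+H)\big),
\end{equation}
where $C$ is universal and $H$ is defined in \eqref{eq:H}. For a linear model $\mu(\xi)=\langle\theta,\phi(\xi)\rangle$, with $\theta\in\R^n$ arbitrary,
\begin{equation}\label{eq:basis}
H=\max\Big\{\sum_{\xi\in J}c(\xi)\;:\;(\phi(\xi))_{\xi\in J}\text{ is linearly independent}\Big\}.
\end{equation}
Up to the logarithm in \eqref{eq:main}, the whole family thus costs no more than its most expensive basis. We also prove two worst-case lower bounds for Gaussian arms. The first accounts for the factor $H$ in every model, up to a constant factor in the tolerances. The second shows that the product $H\log(K/\lambda)$ is needed in some linear models.

Earlier results cover parts of this setting. Without structure, variance-dependent bounds for exact identification are given in \cite{Lu}, and the optimal logarithmic factors for unit-variance Gaussian arms were determined in \cite{AKL,YZZ}. We do not improve on these. Multiplicative precision with known variances is analysed as $\lambda\to0$ in \cite{JD,JDK}. For linear models, the design-based algorithms of \cite{Soare,Fiez} use a common known noise level. Variance-dependent bounds on the cumulative and simple regret appear in \cite{Zhao23,Zhao26}.

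The closest result is due to Weltz et al.\ \cite[Theorem 4.2]{Weltz}. They treat linear models in which $\sigma^2(\xi)$ is an unknown quadratic form in $\phi(\xi)$. Their bound has a factor logarithmic in the smallest gap, and an additive term $n^2(\sigma_{\max}/\sigma_{\min})^4\log(K/\lambda)$. Their leading term is an optimal design value, which can be smaller than $H$. The bound \eqref{eq:main} needs no variance model, has neither of these two losses, and holds beyond linear models.

Several ingredients are borrowed. Our estimate is the affine estimate of Donoho \cite{Donoho}, with estimated weights. Reweighting a finite set goes back to Clarkson \cite{Clarkson}, and we follow Hopkins et al.\ \cite{HKLM} in combining it with a vote among unreliable predictions. The leave-one-out argument is related to \cite{Cohen}, and $H$ is a weighted relative of the star number \cite{HY}. The logarithmic program that sets the batch sizes is the one that defines the entropy of a convex corner \cite{Csiszar}. The main new steps are an error bound that remains valid when the weights come from very few samples, and a choice of batch sizes that is suitable for all tolerances at once.

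Section \ref{sec:mc} constructs confidence intervals that are short for most arms. Section \ref{sec:opt} turns them into an optimization algorithm and proves \eqref{eq:main}. Section \ref{sec:ex} evaluates $H$ for three models and gives the lower bounds.

\section{Monte-Carlo estimates for a family of expectations}\label{sec:mc}

Two assumptions are in force throughout. The first concerns the means.

\begin{assumption}\label{as:model}
We know a function $\mu_0:\Xi\to\R$, a subspace $V\subset\R^\Xi$ on which no coordinate vanishes identically, and a seminorm $\|\cdot\|$ on $V$, such that $\mu-\mu_0\in V$ and $\|\mu-\mu_0\|\le1$.
\end{assumption}

Every closed convex set with a centre of symmetry has this form, apart from coordinates that it determines exactly. Such arms need no sampling and can be given intervals of length zero in all that follows. A linear model corresponds to $\|\cdot\|=0$, and the unstructured problem to $\|\cdot\|=0$ and $V=\R^\Xi$.

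The second assumption asks for a variance estimate that is rarely much too small.

\begin{assumption}\label{as:noise}
For every $\xi$ and every integer $k\ge1$, we can compute from at most $6k$ samples of $Z(\xi)$ a statistic $v>0$ such that $\E[v^{-2}]<\infty$ and
\begin{equation}\label{eq:proxy}
\sigma^2(\xi)\,\E[v^{-2}]\le\E[v^{-1}],\qquad \E[v]\le s^2(\xi)+r^2(\xi)/k .
\end{equation}
The function $r\ge0$ is known. The function $s$ need not be.
\end{assumption}

\begin{lemma}\label{lem:proxy}
Assumption \ref{as:noise} holds for an arm $Z$ in each of the following cases.
\begin{enumerate}
\item $Z$ lies in an interval of known length $r>0$, with $s=\sigma$.
\item $Z$ is Gaussian with unknown variance $\sigma^2>0$, with $s^2=5\sigma^2$ and $r=0$.
\item A positive bound $s^2\ge\sigma^2$ is known, with $r=0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:a}.\end{proof}

The third case includes sub-Gaussian arms with a known parameter, and also allows heavy tails.

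For weights $w:\Xi\to[0,\infty)$, define the \emph{information} at $\xi$ by
\begin{equation}\label{eq:info}
I_w(\xi)=\min\{Q_w(f):f\in V,\ f(\xi)=1\},\qquad Q_w(f)=\|f\|^2+\sum_{\eta\in\Xi}w(\eta)f^2(\eta).
\end{equation}
The minimum is attained because $\sqrt{Q_w}$ is a seminorm on a finite-dimensional space. By strict convexity, all minimizers agree on $\supp w$. The information is nondecreasing in $w$, and whether it vanishes depends only on $\supp w$. With $\delta_\xi$ the indicator of $\xi$,
\begin{equation}\label{eq:add}
I_{w+a\delta_\xi}(\xi)=I_w(\xi)+a\qquad(a\ge0).
\end{equation}
The \emph{leverage} $\ell_w(\xi)=w(\xi)/I_w(\xi)$, set to $0$ outside $\supp w$, therefore lies in $[0,1]$.

Given a tolerance $g:\Xi\to(0,\infty)$, put $\varepsilon=2^{-25}g$. We call $w$ \emph{admissible} if $I_w\le\varepsilon^{-2}$ on $\supp w$. Such weights determine none of their own arms much more accurately than required. We define
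\begin{equation}\label{eq:H}
H=H(g,c)=\sup\Big\{\sum_{\xi}c(\xi)\,\ell_w(\xi)\;:\;w\text{ admissible}\Big\}.
\end{equation}
Until Section \ref{sec:adaptive}, $g$ is an arbitrary positive function, unknown to the algorithms, and $c$ is obtained from it by the second formula in \eqref{eq:gc}.

\subsection{Weighted estimate}

A \emph{batch} of size $k$ at an arm consists of the statistic $v$ of Assumption \ref{as:noise} and the mean $Y$ of $k$ further samples. Consider finitely many independent batches $(v_i,Y_i)$, of fixed sizes $k_i$, at fixed arms $\xi_i$ that need not be distinct. Put
\[
u_i=k_i/v_i,\quad w=\sum_iu_i\delta_{\xi_i},\qquad \bar u_i=k_i/\E[v_i],\quad \bar w=\sum_i\bar u_i\delta_{\xi_i}.
\]
Let $\xi$ be any arm with $I=I_w(\xi)>0$, and let $f$ be a minimizer in \eqref{eq:info}. We use the estimate
\begin{equation}\label{eq:est}
\hat\mu(\xi)=\mu_0(\xi)+\frac1I\sum_iu_i\,f(\xi_i)\big(Y_i-\mu_0(\xi_i)\big).
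\end{equation}
A batch whose variance is underestimated receives too much weight, and this may happen to a constant fraction of the batches. Nevertheless, $I^{-1/2}$ remains a valid error bar.

\begin{proposition}\label{prop:est}
We have $\E\big[I\,(\hat\mu(\xi)-\mu(\xi))^2\big]\le1$ and $\E[1/I]\le1/I_{\bar w}(\xi)$.
\end{proposition}

\begin{proof}
Write $\sigma_i=\sigma(\xi_i)$ and $\psi_i=f^2(\xi_i)/I$. Conditionally on $(v_i)$, the bias of \eqref{eq:est} is at most $\|f\|/I$ in absolute value, by Lemma \ref{lem:first} with $h=\mu-\mu_0$. Adding the conditional variance gives
\begin{equation}\label{eq:mse}
\E\big[I(\hat\mu(\xi)-\mu(\xi))^2\,\big|\,(v_i)\big]\le\frac{\|f\|^2}{I}+\sum_ik_i\,\psi_i\,\frac{\sigma_i^2}{v_i^2}.
\end{equation}

Fix all the $v_j$ with $j\ne i$. We claim that $\psi_i$ is nondecreasing in $v_i$. Let $f$ and $f'$ be minimizers for two values $u_i<u_i'$. Adding the two inequalities that express their optimality gives
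\[
(u_i'-u_i)\big(f'(\xi_i)^2-f(\xi_i)^2\big)\le0 .
\]
So $f^2(\xi_i)$ is nonincreasing in $u_i$. Since $I$ is nondecreasing in $u_i$, the claim follows. If $\sigma_i>0$, we deduce that
\[
\big(\psi_i(v_i)-\psi_i(\sigma_i^2)\big)\Big(\frac{\sigma_i^2}{v_i^2}-\frac1{v_i}\Big)\le0 .
\]
We integrate in $v_i$, noting that $k_i\psi_i/v_i\le1$. The first inequality in \eqref{eq:proxy} then yields $\E[\psi_i\sigma_i^2/v_i^2]\le\E[\psi_i/v_i]$, which is also true if $\sigma_i=0$. Hence the expectation of \eqref{eq:mse} is at most $\E[Q_w(f)/I]=1$.

Now let $\bar f$ be a minimizer for $\bar w$ and let $\bar I=I_{\bar w}(\xi)$. Lemma \ref{lem:first}, applied to $\bar w$ with $h=f$, and the Cauchy--Schwarz inequality give
\[
\bar I\le\|\bar f\|\,\|f\|+\sum_i\bar u_i\bar f(\xi_i)f(\xi_i)
\le\Big(\|\bar f\|^2+\sum_i\frac{\bar u_i^2}{u_i}\bar f^2(\xi_i)\Big)^{1/2}I^{1/2}.
\]
Since $\E[1/u_i]=1/\bar u_i$, the expression in parentheses has expectation $\bar I$. Thus $\bar I^2\,\E[1/I]\le\bar I$.
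\end{proof}

We associate with each arm, sampled or not, the interval $[\beta^-(\xi),\beta^+(\xi)]$ given by
\begin{equation}\label{eq:beta}
\beta^\pm(\xi)=\hat\mu(\xi)\pm32\,I_w(\xi)^{-1/2},
\end{equation}
with $\beta^\pm(\xi)=\pm\infty$ if $I_w(\xi)=0$. An interval is called \emph{accurate} for $\xi$ if it contains $\mu(\xi)$ and has length at most $g(\xi)/8$.

\subsection{Choice of the batches and complexity analysis}

For bounded arms, the batch size should be at least of order $r/g$, because of the term $r^2/k$ in \eqref{eq:proxy}. If the batches are too large, however, too few arms are visited. We balance these two requirements without knowing $g$.

For a budget $B>0$, let $\mathcal X_B$ be the set of all $x:\Xi\to[0,\infty)$ such that
\begin{equation}\label{eq:safe}
\sum_\xi\ell_w(\xi)\,t(\xi)\Big(x(\xi)-r(\xi)\sqrt{I_w(\xi)}\Big)_+\le B\qquad\text{for all }w\ge0 .
\end{equation}
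This set depends only on known quantities. It is closed and convex. It is bounded, as one sees by taking $w=\delta_\xi$, and it contains all small enough positive vectors.

Let $p$ be a probability on $\Xi$ with full support. A \emph{round} with parameters $(p,B)$ consists of the following steps.
\begin{enumerate}
\item Let $x$ maximize $\sum_\xi p(\xi)\log x(\xi)$ over $\mathcal X_B$, and set $k(\xi)=\lceil x(\xi)\rceil\ge1$.
\item Draw independent Poisson variables $N(\xi)$ with means $\nu(\xi)=2^{13}Bp(\xi)/(t(\xi)k(\xi))$.
\item Take $N(\xi)$ new batches of size $k(\xi)$ at each $\xi$, and return the intervals \eqref{eq:beta}.
\end{enumerate}
We call the round \emph{successful} if the arms whose interval is not accurate have $p$-mass at most $1/20$.

\begin{proposition}\label{prop:round}
A round has mean cost at most $7\cdot2^{13}B$. For each $\xi$, its interval misses $\mu(\xi)$ with probability at most $2^{-10}$. If $B\ge2^{28}H$, the round is successful with probability at least $15/16$.
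\end{proposition}

\begin{proof}
A batch of size $k$ uses at most $7k$ samples, which gives the first statement. The second follows from Markov's inequality and Proposition \ref{prop:est}, applied conditionally on $N$. Suppose now that $B\ge2^{28}H$, and put $e=2^{-14}g=2^{11}\varepsilon$. Sums without an index are over $\Xi$.

\emph{Step 1: most batch sizes are large enough.} We check that $x^\circ=r/\varepsilon$ belongs to $\mathcal X_B$. Given $w$, only the arms of $E=\{I_w<\varepsilon^{-2}\}$ contribute to \eqref{eq:safe} for $x^\circ$. The weights $w'=w\ind_E$ satisfy $I_{w'}\le I_w$. They are therefore admissible, and $\ell_{w'}\ge\ell_w$ on $E$. So the left side of \eqref{eq:safe} is at most $\sum\ell_{w'}\,t\,r/\varepsilon\le2^{25}H\le B$.

The first-order optimality condition for $x$ now gives $\sum p\,x^\circ/x\le1$. With $G=\{x\ge r/e\}$, it follows that
\begin{equation}\label{eq:G}
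p(\Xi\setminus G)\le\sum p\,\frac{r}{e\,x}\le2^{-11}.
\end{equation}

\emph{Step 2: most arms receive enough information.} Let
\[
a=\min\Big(e^{-2},\ \frac{k}{s^2+r^2/k}\Big),\qquad \pi(\xi)=\Pb\big(I_{aN}(\xi)<e^{-2}(\xi)\big).
\]
Poisson variables satisfy $\nu(\xi)\E[F(N)]=\E[N(\xi)F(N-\delta_\xi)]$ for bounded $F$. Together with \eqref{eq:add}, this gives
\begin{equation}\label{eq:mecke}
a(\xi)\nu(\xi)\pi(\xi)=\E[W(\xi)],\qquad\text{where}\quad W=aN\,\ind\{I_{aN}-a<e^{-2}\}.
\end{equation}
On $\supp W$ we have $I_W\le I_{aN}\le2e^{-2}$. Hence $W$ is admissible and $e^2W\le2\ell_W$.

Let $d=tk/(e^2a)=t\max\big(k,(s^2+r^2/k)/e^2\big)$. On $G\cap\supp W$ we have $k\ge r/e$ and $r\sqrt{I_W}\le2r/e$, so
\[
d\le t\Big(x+1+\frac{s^2}{e^2}+\frac re\Big)
\le t\big(x-r\sqrt{I_W}\big)_++t\Big(1+\frac{s^2}{e^2}+\frac{3r}e\Big)
\le t\big(x-r\sqrt{I_W}\big)_++2^{28}c .
\]
Multiply \eqref{eq:mecke} by $d\,e^2$ and sum over $G$. By \eqref{eq:safe} and \eqref{eq:H},
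\[
2^{13}B\sum_Gp\,\pi\le2\,\E\Big[\sum_Gd\,\ell_W\Big]\le2(B+2^{28}H)\le4B .
\]
With \eqref{eq:G}, this yields $\sum p\,\pi\le2^{-10}$.

\emph{Step 3: conclusion.} Conditionally on $N$, the weights $\bar w$ of Proposition \ref{prop:est} are at least $aN$, by \eqref{eq:proxy}. If $I_{aN}(\xi)\ge e^{-2}(\xi)$, then $1/I_w(\xi)\le2^{10}e^2(\xi)$ with conditional probability at least $1-2^{-10}$. In that case the interval has length at most $2^{11}e(\xi)=g(\xi)/8$. The mean $p$-mass of the inaccurate intervals is thus at most $3\cdot2^{-10}$. By Markov's inequality, this mass exceeds $1/20$ with probability at most $60/1024<1/16$.
\end{proof}

\section{Optimization in relative precision}\label{sec:opt}

A round handles most arms, whereas \eqref{eq:pac} involves all of them. We first show that a logarithmic number of rounds is enough to reach every arm, and then use this twice to solve \eqref{eq:problem}.

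\subsection{Reweighting algorithm}

We cannot observe whether an interval is accurate, since $g$ is unknown. Algorithm \ref{alg:boost} relies instead on a \emph{score} $S$, which assigns to each interval a value in $\R\cup\{+\infty\}$.

\begin{algorithm}[h]
\caption{Reweighting algorithm}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE A budget $B$, an odd integer $T\ge128\log K$, a score $S$.
\ENSURE Intervals $[\bar\beta^-(\xi),\bar\beta^+(\xi)]$, $\xi\in\Xi$.
\STATE Give every arm the mass $1$.
\FOR{$i=1,\dots,T$}
\STATE Let $p_i$ be the probability proportional to the masses. Run a round with parameters $(p_i,B)$.
\STATE Let $S_i(\xi)$ be the score of the resulting interval $[\beta_i^-(\xi),\beta_i^+(\xi)]$.
\STATE Let $z_i$ be the smallest $z\le+\infty$ with $p_i(S_i>z)\le1/20$. Double the mass of every arm with $S_i(\xi)>z_i$.
\ENDFOR
\STATE Let $\bar\beta^\pm(\xi)$ be the median of $\beta_1^\pm(\xi),\dots,\beta_T^\pm(\xi)$.
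\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:boost}
\textup{(i)} With probability at least $1-Ke^{-T/128}$, each $\mu(\xi)$ belongs to more than $3T/4$ of the intervals of $\xi$, and hence to $[\bar\beta^-(\xi),\bar\beta^+(\xi)]$.

\textup{(ii)} Suppose that $B\ge2^{28}H$, and that every interval which is accurate for some arm has score at most $z$. Then, with probability at least $1-e^{-T/128}$, each arm satisfies $S_i(\xi)\le z$ in more than $3T/4$ rounds.
\end{proposition}

\begin{proof}
Consider $T$ events, each of conditional probability at most $1/16$ given the past. By the Azuma--Hoeffding inequality, the probability that at least $T/8$ of them occur is at most $e^{-T/128}$. Statement (i) follows from Proposition \ref{prop:round} and a union bound.

For (ii), the same inequality shows that fewer than $T/8$ rounds are unsuccessful, with probability at least $1-e^{-T/128}$. In a successful round, $z_i\le z$. The total mass grows by a factor at most $1+1/20$ per round. The number of doublings of any arm is therefore at most $(\log K+T/20)/\log2<T/8$. In every successful round in which $\xi$ is not doubled, $S_i(\xi)\le z_i\le z$.
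\end{proof}

\subsection{Adaptive algorithm}\label{sec:adaptive}

The level $z$ in Proposition \ref{prop:boost} is not an input of Algorithm \ref{alg:boost}. It may therefore depend on $\mu^\star$. Algorithm \ref{alg:main} uses this to locate $\mu^\star$ in one call, with no search over scales. A second call finds an arm.

\begin{algorithm}[h]
\caption{Adaptive algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\lambda$, the prices, and the data of Assumptions \ref{as:model} and \ref{as:noise}.
\ENSURE $\hat\xi$.
\FOR{$j=1,2,\dots$}
\STATE Set $B=2^j$, and let $T=T_j$ be the smallest odd integer larger than $128\log(32Kj^2/\lambda)$.
\STATE Run Algorithm \ref{alg:boost} with the score $\beta^+$. Set $U=\max_\xi\bar\beta^+(\xi)$ and $D=\tau|U|$.
\IF{$U<\infty$}
\STATE Run Algorithm \ref{alg:boost} with the score $\ind\{\beta^-<U-D/2\ \text{ and }\ \beta^+\ge U-D/4\}$.
\STATE If this second call gives $\bar\beta^-(\hat\xi)\ge U-D/2$ for some $\hat\xi$, return $\hat\xi$.
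\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\tau,\lambda\in(0,1)$. Suppose that Assumptions \ref{as:model} and \ref{as:noise} hold and that $\mu^\star\ne0$. Then Algorithm \ref{alg:main} stops almost surely and satisfies \eqref{eq:pac}. Its cost satisfies \eqref{eq:main}, where $H=H(g,c)$ with $g$ and $c$ given by \eqref{eq:gc}.
\end{theorem}

\begin{proof}
At iteration $j$, the failure probabilities in Proposition \ref{prop:boost} add up, over the two calls, to at most $2(K+1)e^{-T_j/128}\le\lambda/(8j^2)$.

\emph{Correctness.} With probability at least $1-\lambda$, the event in (i) holds in every call that is made. If the algorithm stops, we then have
\[
U-D/2\le\mu(\hat\xi)\le\mu^\star\le U .
\]
In particular $|U-\mu^\star|\le|U|/2$, so $|U|\le2|\mu^\star|$. Hence $\mu^\star-\mu(\hat\xi)\le D/2\le\tau|\mu^\star|$.

\emph{Termination.} Consider an iteration with $2^j\ge2^{28}H$, and put $\delta=\tau|\mu^\star|$. An interval that is accurate for $\xi$ satisfies
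\[
\beta^+\le\mu(\xi)+g(\xi)/8\le\mu^\star+\delta/8 .
\]
So (ii) applies to the first call with $z=\mu^\star+\delta/8$. On the events in (i) and (ii),
\begin{equation}\label{eq:U}
\mu^\star\le U\le\mu^\star+\delta/8,\qquad\text{and hence}\qquad D\ge7\delta/8 .
\end{equation}

Condition on the first call and assume \eqref{eq:U}. Take an interval that is accurate for $\xi$ and has $\beta^+\ge U-D/4$. If $g(\xi)=\delta$, its length is at most $\delta/8\le D/7$. Otherwise $g(\xi)=\mu^\star-\mu(\xi)$, and
\[
\mu^\star-D/4\le\beta^+\le\mu^\star-7g(\xi)/8 ,
\]
so its length is at most $D/28$. In both cases $\beta^-\ge U-D/2$. Accurate intervals therefore have score $0$ in the second call, and (ii) applies with $z=0$.

Let $\xi^\star$ be a maximizer of $\mu$. On the events in (i) and (ii) for the second call, more than half of the intervals of $\xi^\star$ both contain $\mu^\star$ and have score $0$. For these, $\beta^+\ge\mu^\star\ge U-D/4$ by \eqref{eq:U}, and so $\beta^-\ge U-D/2$. It follows that $\bar\beta^-(\xi^\star)\ge U-D/2$. The algorithm thus stops at this iteration with conditional probability at least $7/8$.

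\emph{Cost.} Let $j_0$ be the smallest $j\ge1$ with $2^j\ge2^{28}H$, so that $2^{j_0}\le2^{29}(1+H)$. Iteration $j$ is reached with probability at most $8^{-(j-j_0)_+}$. By Proposition \ref{prop:round},
\[
\E[\M]\le14\cdot2^{13}\sum_{j\ge1}8^{-(j-j_0)_+}\,2^j\,T_j\le C'\,2^{j_0}\big(\log(2K/\lambda)+\log j_0\big)
\]
for a universal constant $C'$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}
On the event used for correctness, $U$ also estimates $\mu^\star$ with relative precision $\tau$. Unlike in \cite{BMNP}, the means of the suboptimal arms may vanish.
\end{remark}

The same construction estimates all the means in relative precision, which the first algorithm of \cite{BMNP} does one arm at a time.

\begin{proposition}\label{prop:all}
Suppose that Assumptions \ref{as:model} and \ref{as:noise} hold and that no $\mu(\xi)$ vanishes. There is an algorithm that, with probability at least $1-\lambda$, estimates every $\mu(\xi)$ within $\tau|\mu(\xi)|$. Its cost satisfies \eqref{eq:main}, with $c$ and $H$ computed from $g=\tau|\mu|$.
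\end{proposition}

\begin{proof}
Call an interval $\alpha$-short if its length is at most $\alpha$ times its distance to $0$. At iteration $j$, run Algorithm \ref{alg:boost} once with $B=2^j$ and $T=T_j$. Use the score $0$ for $\tau/4$-short intervals and $1$ for the others. Stop when all the returned intervals are $\tau$-short, and output their midpoints. Correctness follows from Proposition \ref{prop:boost}(i).

Accurate intervals are $\tau/7$-short, so (ii) applies with $z=0$ once $2^j\ge2^{28}H$. On the events in (i) and (ii), more than half of the intervals of each $\xi$ lie within distance $\tau|\mu(\xi)|/4$ of $\mu(\xi)$. So does the median interval, which is then $\tau$-short. The cost is bounded as in Theorem \ref{th:main}.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

\subsection{Three models}

\begin{proposition}\label{prop:ex}
Let $g$ and $c$ be positive functions on $\Xi$.
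\begin{enumerate}
\item For a linear model, $H$ is given by \eqref{eq:basis}.
\item Let $\mu(\xi)=\langle\theta,\phi(\xi)\rangle$ with $\theta$ in the unit ball of a Hilbert space. If all the $\phi(\xi)$ are within distance $2^{-26}\min g$ of a subspace of dimension $n$, then $H\le2n\max c$.
\item Let $\mu$ be $1$-Lipschitz for a metric on $\Xi$. Then $H\le4\max_J\sum_{\xi\in J}c(\xi)$, where $J$ ranges over the sets whose distinct points satisfy $\dist(\xi,\eta)>2^{-27}\min(g(\xi),g(\eta))$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The leverages are the diagonal entries of the orthogonal projector onto $\{\sqrt w f:f\in V\}$. Let $\rk E$ be the rank of $(\phi(\xi))_{\xi\in E}$. The principal submatrix of the projector indexed by $E$ has rank at most $\rk E$ and eigenvalues in $[0,1]$. Hence $\sum_E\ell_w\le\rk E$, and
\[
\sum_\xi c(\xi)\ell_w(\xi)=\int_0^\infty\sum_{c(\xi)>y}\ell_w(\xi)\,dy\le\int_0^\infty\rk\{c>y\}\,dy .
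\]
The last integral is the cost of the basis chosen greedily by decreasing $c$. Conversely, if $J$ is linearly independent, then $w=\alpha\ind_J$ has $I_w=\alpha$ and $\ell_w=1$ on $J$, and it is admissible for small $\alpha$.

2. Let $A=\sum_\xi w(\xi)\phi(\xi)\otimes\phi(\xi)$. Then $1/I_w(\xi)=\langle\phi(\xi),(\mathrm{Id}+A)^{-1}\phi(\xi)\rangle$, so $\sum\ell_w$ is the trace of $A(\mathrm{Id}+A)^{-1}$. This operator is bounded above by both $\mathrm{Id}$ and $A$. We split its trace between the subspace and its orthogonal complement. For admissible $w$ we have $w\le\varepsilon^{-2}\ell_w$, and so
\[
\sum\ell_w\le n+2^{-52}(\min g)^2\sum w\le n+\tfrac14\sum\ell_w .
\]

3. Let $w$ be admissible and $\xi\in\supp w$. Let $E$ be the part of $\supp w$ within distance $\varepsilon(\xi)/4$ of $\xi$, and let $\eta$ minimize $I_w$ over $E$. A minimizer in \eqref{eq:info} at $\eta$ has Lipschitz constant at most $I_w(\eta)^{1/2}\le1/\varepsilon(\xi)$, so it is at least $1/2$ on $E$. Thus $\sum_Ew\le4I_w(\eta)$, which gives $\sum_E\ell_w\le4$. It remains to cover $\supp w$ by such sets, each centred at the most expensive arm not yet covered.
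\end{proof}

\begin{remark}
Take a linear model of dimension $n$, unit prices, and Gaussian arms with $0<\sigma\le\kappa|\mu|$ for an unknown $\kappa$. Since $g\ge\tau|\mu|/2$, we get $H\le n(1+20\kappa^2/\tau^2)$, however many orders of magnitude the means span. In the second model, the algorithm needs neither $n$ nor the subspace. The third bound is a variance-dependent form of the packing bounds known for Lipschitz bandits \cite{KSU}.
\end{remark}

\subsection{Lower bounds}

From now on $\tau\in(0,1)$, $\lambda\le1/4$ and $\Lambda=\log(1/(2.4\lambda))$. Note that $\Lambda\ge\frac13\log(1/\lambda)$. We use the following consequence of \cite[Lemma 1]{KCG}. Suppose that an algorithm stops almost surely on two instances whose arm distributions $P_\xi$ and $P'_\xi$ are mutually absolutely continuous. If some answer has probability at least $1-\lambda$ on the first instance and at most $\lambda$ on the second, then, on the first,
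\begin{equation}\label{eq:kl}
\sum_\xi\E[m(\xi)]\,\mathrm{KL}(P_\xi,P'_\xi)\ge\Lambda .
\end{equation}

Given a model, we form a \emph{subproblem} as follows. We restrict the model to a subset $J\subset\Xi$, move its centre $\mu_0$, and add a control arm $0$ of price $1$ whose mean is unconstrained. These operations do not change $I_w$ on $J$ for weights carried by $J$. So if the tolerances and costs of a subproblem satisfy $g'\ge g$ and $c'\le2c$ on $J$, its parameter \eqref{eq:H} is at most $2H(g,c)+c'(0)$. The next result is a converse.

\begin{proposition}\label{prop:lowgen}
Consider any model as in Assumption \ref{as:model}, and functions $g>0$ and $c\ge t$ with $H=H(g,c)>0$. There is a subproblem with Gaussian arms of known variances, and an instance of it with $g'\ge2^{-27}g$ and $c'\le2c$ on $J$ and $c'(0)=2$, on which every $(\tau,\lambda)$-PAC algorithm has $\E[\M]\ge H\Lambda/72$.
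\end{proposition}

\begin{proof}
Choose an admissible $w$ with $\sum c\,\ell_w\ge H/2$. For $\xi\in\supp w$, let $\gamma(\xi)=I_w(\xi)^{-1/2}\ge\varepsilon(\xi)$, and choose $f_\xi\in V$ with $f_\xi(\xi)=\gamma(\xi)$ and $Q_w(f_\xi)=1$. The numbers $R_{\xi\eta}=f_\xi^2(\eta)/\gamma^2(\eta)$, for $\xi,\eta\in\supp w$, satisfy
\[
R_{\xi\xi}=1,\qquad\sum_\eta\ell_w(\eta)R_{\xi\eta}\le1 .
\]
Let $J\subset\supp w$ maximize
\[
F(J)=\sum_{\xi\in J}c(\xi)-\sum_{\xi,\eta\in J,\ \xi\ne\eta}c(\xi)R_{\xi\eta}.
\]
For a random set containing each $\xi$ independently with probability $\ell_w(\xi)/2$, the mean of $F$ is at least $\frac14\sum c\,\ell_w\ge H/8$. Moreover, removing an element from $J$ cannot increase $F$. Therefore
\begin{equation}\label{eq:J}
\sum_{\xi\in J}c(\xi)\ge H/8,\qquad\sum_{\xi\in J}c(\xi)R_{\xi\eta}\le2c(\eta)\quad\text{for all }\eta\in J.
\end{equation}

Fix $0<\alpha<(1-\tau)\min_J\gamma/3$. Give the control arm mean $\alpha$ and variance $\tau^2\alpha^2$. On $J$, take the centre $\mu_0=\alpha-\gamma/3$ and the variances $s^2=\sigma^2=c\gamma^2/(9t)$. For the instance $\mu=\mu_0$, the control arm is the only correct answer, and $g'=\gamma/3$ and $c'=t+c$ on $J$.

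For $\xi\in J$, the instance $\mu_0+f_\xi$ also belongs to the model. Its largest mean exceeds $2\gamma(\xi)/3>\alpha/(1-\tau)$, so the control arm is a wrong answer for it. By \eqref{eq:kl},
\[
\frac92\sum_{\eta\in J}\E[m(\eta)]\,t(\eta)\,\frac{R_{\xi\eta}}{c(\eta)}\ge\Lambda .
\]
Multiplying by $c(\xi)$, summing over $\xi\in J$ and using \eqref{eq:J}, we obtain $9\,\E[\M]\ge H\Lambda/8$.
\end{proof}

One might suspect that the factor $\log K$ in \eqref{eq:main} comes only from a union bound, and that the dimension could replace it when $K$ is large. This is false.

\begin{proposition}\label{prop:lowlin}
Let $q\ge1$ and $L\ge2$ be integers with $2^L\ge q$, and let $t_1,\dots,t_q\ge1$. There is a linear model of dimension $3q+1$ on $K=q2^L+1$ arms, with prices in $\{1,t_1,\dots,t_q\}$, that has the following property. For every algorithm that is $(\tau,\lambda)$-PAC for Gaussian arms of unknown variances, there is an instance with
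\[
\sum_bt_b\le H\le324\sum_bt_b\qquad\text{and}\qquad\E[\M]\ge c_0\,H\log(K/\lambda),
\]
where $c_0>0$ is universal.
\end{proposition}
\begin{proof}See Appendix \ref{app:b}.\end{proof}

\begin{remark}
For arms in $[-1,1]$, the factor $\log K$ is forced by the classical hypercube construction (see, e.g., \cite{Shamir}). Take $\Xi=\{-1,1\}^L$, the affine model and unit prices. For $y\in\Xi$ and $0<\alpha\le\tau/8$, let the arms take the values $\pm1$ with means $\alpha/(4\tau)-2\alpha\dist(\xi,y)/L$, where $\dist$ is the Hamming distance. Then $g\ge\alpha/4$ and $H\le50L/\alpha^2$.

A PAC algorithm has $\E[\dist(\hat\xi,y)]\le3L/8$. By averaging, two neighbouring values of $y$ give outputs at total variation distance at least $1/4$. One sample contributes at most $5\alpha^2/L^2$ to the divergence between them. Pinsker's inequality then gives $\E[\M]\ge L^2/(40\alpha^2)\ge H\log_2(K)/2000$ for some $y$.
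\end{remark}

\subsection{Summary}

For linear models, the worst-case cost in terms of $H$, $K$ and $\lambda$ has order $H\log(K/\lambda)$ in the range covered by Proposition \ref{prop:lowlin}, apart from the iterated logarithm in \eqref{eq:main}. With unit prices that term is negligible on the instances of this proposition, and the two bounds agree up to a universal constant. For a general model, $H$ describes the worst subproblem up to the logarithmic factors in \eqref{eq:main} and a constant factor in the tolerances. The latter factor has no effect on \eqref{eq:basis}, but it can matter for other models.

These are worst-case statements, and we do not claim optimality on every instance. We have counted sampling costs only. The numerical constants are large, and we make no claim on the time needed to optimize over $\mathcal X_B$.

\appendix

\section{Intermediate results}\label{app:a}

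\begin{lemma}\label{lem:first}
Let $f$ be a minimizer in \eqref{eq:info}. Then, for all $h\in V$,
\[
\Big|I_w(\xi)h(\xi)-\sum_\eta w(\eta)f(\eta)h(\eta)\Big|\le\|f\|\,\|h\| .
\]
\end{lemma}

\begin{proof}
For every real $\alpha$, homogeneity and the triangle inequality give
\[
I_w(\xi)\big(1+\alpha h(\xi)\big)^2\le Q_w(f+\alpha h)\le\big(\|f\|+|\alpha|\,\|h\|\big)^2+\sum_\eta w(\eta)\big(f(\eta)+\alpha h(\eta)\big)^2 .
\]
The two outer terms agree at $\alpha=0$. We compare their first-order terms as $\alpha\to0^+$ and as $\alpha\to0^-$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proxy}]
In the first case, let $X_i=(Z_{2i}-Z_{2i-1})^2/r^2$, where the $Z_i$ are independent copies of $Z$. Then $X_i\in[0,1]$ and $\E[X_i]=2\sigma^2/r^2$. Put
\[
\Sigma_k=X_1+\dots+X_k,\qquad v=\frac{r^2(2+\Sigma_k)}{2(k+1)} .
\]
We have $\E[v]=(r^2+k\sigma^2)/(k+1)\le\sigma^2+r^2/k$. By independence and exchangeability,
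\[
(k+1)\,\E[X_1]\,\E\Big[\frac1{(2+\Sigma_k)^2}\Big]
\le(k+1)\,\E\Big[\frac{X_{k+1}}{(1+\Sigma_{k+1})^2}\Big]
=\E\Big[\frac{\Sigma_{k+1}}{(1+\Sigma_{k+1})^2}\Big]
\le\E\Big[\frac1{2+\Sigma_k}\Big],
\]
where the last step uses $y(2+y)\le(1+y)^2$. Multiplying by $2(k+1)/r^2$ gives $\sigma^2\E[v^{-2}]\le\E[v^{-1}]$.

In the second case, let $v$ be the sum of the squared deviations of six samples from their mean. Then $X=v/\sigma^2$ is chi-squared with five degrees of freedom, so $\E[X]=5$ and $\E[X^{-1}]=\E[X^{-2}]=1/3$. In the third case, take $v=s^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:lowlin}}\label{app:b}

\emph{The instances.} The arms are a control arm $0$ of price $1$ and the pairs $(b,x)$, with $1\le b\le q$ and $x\in\{0,1\}^L$, of price $t_b$. Let $z(x)=\sum_j2x_j3^{-j}$. The space $V$ consists of the functions that are arbitrary at $0$ and are, on each block $b$, polynomials of degree at most two in $z(x)$. Strings that first differ at position $j$ have images at distance at least $3^{-j}$. Strings that share their first $j$ bits have images at distance at most $3^{-j}$.

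Put $\alpha=9^{-L}$. Each block hides a string $Y_b=(y_b,\omega_b)\in\{0,1\}^L\times\{0,1\}$. We set
\[
h(b,x)=\big(z(x)-z(y_b)\big)^2+\alpha\big(1-\tfrac23\omega_b\big),\qquad h(0)=\tfrac23\alpha,\qquad \rho=\tfrac23\alpha-\frac{(1+\tau)\alpha}{6\tau},
\]
and we let $Z(\xi)$ be Gaussian with mean $\rho-h(\xi)$ and variance $h^2(\xi)$.

Call an instance \emph{basic} if all the $\omega_b$ vanish. Then $\tau|\mu^\star|=(1+\tau)\alpha/6\in(\alpha/6,\alpha/3)$, and each arm $\xi\ne0$ has gap at least $h(\xi)/3\ge\alpha/3$. The only correct answer is therefore $0$. Since $\sigma\le4g$, we have $t\le c\le81t$, and the bounds on $H$ follow from \eqref{eq:basis}. If one $\omega_b$ is changed to $1$, the control arm has gap $\alpha/3$, while $\tau|\mu^\star|=(1-\tau)\alpha/6>0$. The answer $0$ is then wrong.

Let $m_b$ be the number of samples taken in block $b$. Changing $\omega_b$ to $1$ divides $h$ by a factor $u\in[1,3]$ at each arm of this block. The divergence for one sample is $-\log u+(u^2+(u-1)^2-1)/2\le6$. By \eqref{eq:kl}, on every basic instance,
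\begin{equation}\label{eq:b1}
\E[m_b]\ge\Lambda/6 .
\end{equation}

\emph{Simulating a sample.} We now generate the samples while reading as few bits of $Y_b$ as possible, in the manner of \cite{Kalikow}. Fix an arm $(b,x)$. For $0\le j\le L+1$, let $\varphi_j$ be the pointwise minimum of the densities of $Z(b,x)$ over all hidden strings that share their first $j$ bits with $Y_b$. Let $\varphi_{-1}=0$. The functions $\varphi_j$ increase with $j$, and $\varphi_{L+1}$ is the true density.

Draw a uniform variable $\zeta$ on $(0,1)$. Read the bits of $Y_b$ in order, up to the first index $j^\star$ with $\int\varphi_{j^\star}\ge\zeta$. Then draw the sample from the density proportional to $\varphi_{j^\star}-\varphi_{j^\star-1}$. The sample has the correct law, and the procedure uses only the first $j^\star$ bits.

Let $j_x$ be the first position at which $x$ and $y_b$ differ, with $j_x=L+1$ if $x=y_b$. Let $i\ge0$ and suppose that $j=j_x+i\le L$. As the hidden string ranges over those with the given first $j$ bits, $h(b,x)$ varies between two values $h_-\le h_+$ with
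\[
h_+/h_-\le(1+3^{-i})^2+9^{-i}\le1+4\cdot3^{-i}.
\]
The Gaussian density $\chi_h$ with mean $\rho-h$ and variance $h^2$ has Fisher information $3/h^2$ in $h$. Hence $\int|\partial_h\chi_h|\le\sqrt3/h$. Since $\varphi_j\ge\chi_{h_-}-\int_{h_-}^{h_+}|\partial_h\chi_h|\,dh$, we obtain
\[
\Pb(j^\star>j_x+i\mid Y_b)=1-\int\varphi_j\le\sqrt3\log(h_+/h_-)\le7\cdot3^{-i}.
\]
This probability is zero if $j_x+i>L$. Therefore
\begin{equation}\label{eq:b2}
\E\big[(j^\star-j_x)_+\mid Y_b\big]\le\sum_{i\ge0}\min(1,7\cdot3^{-i})\le4 .
\end{equation}

\emph{Counting the bits.} Take a basic instance in which the $y_b$ are independent and uniform, and run the algorithm on simulated samples. Suppose that it requests a sample at $(b,x)$ when $d$ bits of $Y_b$ have been read. Given the past of the simulation, the unread bits of $y_b$ are independent and uniform. The conditional mean of $(j_x-d)_+$ is thus at most $2$. By \eqref{eq:b2}, the sample reads at most $6$ new bits on average. The mean total number of bits read in $Y_b$ is therefore at most $6\,\E[m_b]$.

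A run that does not read $\omega_b$ is unchanged when $\omega_b$ is set to $1$. The answer $0$ has probability at least $1-\lambda$ before this change and at most $\lambda$ after it. So $\omega_b$ is read with probability at least $1-2\lambda\ge1/2$, and in that case all $L+1$ bits are read. Hence $\E[m_b]\ge(L+1)/12$.

Together with \eqref{eq:b1}, this gives $\E[\M]\ge\frac1{24}(L+\Lambda)\sum_bt_b$ on average over the basic instances, and hence for one of them. The result follows from $\log K\le3L$, $\Lambda\ge\frac13\log(1/\lambda)$ and $H\le324\sum_bt_b$.\qed

\end{document}
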